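# On Linear Programming in Parallel Time Weakly Polynomial in the Pivot Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose we hold a basis of a linear program in $n$ variables, and an optimal basis lies $k$ pivots away along a path that we do not know. If the primal and dual optimal solutions are unique, with positive components between $1/R$ and $R$, we compute them deterministically in parallel time $k^6(\log R)(\log n)^{O(1)}$. The model is real arithmetic with square roots and a number of processors polynomial in $n$. No condition is placed on the constraint matrix. For degenerate problems we compute the optimal value to within $\epsilon$, with $\log(R/\epsilon)$ in place of $\log R$, given $k$ and a bound $R$ on the basic solutions of the two bases.

**Key words:** linear programming, homotopy methods, re-optimization, pivot distance, parallel algorithms, rescaling

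## 1 Introduction

Our subject is the cost of solving a linear program from a basis that is nearly right. Todd [20] proposed measuring the difficulty of passing from one problem to another by a metric on the space of parameters. For interior-point methods his metric is Riemannian. He remarked that a parallel theory exists for pivoting methods, with a metric that counts pieces of linearity. In either case the distance is attained by following a shortest path, and an algorithm is not told where that path lies.

For pivoting this is a serious gap. The straight segment between two parameter vectors can cross exponentially many pieces [16], although any two bases of an $m$-row problem are at most $m$ pivots apart. Trying all bases within distance $k$ takes $n^{O(k)}$ work. Interior-point methods avoid both difficulties, but their bounds gain nothing from a small value of $k$.

We show that the pivot distance does control the parallel complexity of linear programming, up to a polynomial and logarithmic factors. Suppose the optimal solutions are unique, with positive components in $[1/R,R]$, and that *any* sequence of $k$ pivots leads from the given basis to the optimal one. Then $k^6(\log R)(\log n)^{O(1)}$ rounds of matrix operations find the optimum. The given basis need not be feasible, and its basic solutions need not resemble the optimal ones. Theorem 2.1 gives the precise statement, together with two weaker conclusions for degenerate problems.

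Earlier iteration bounds grow polynomially with a dimension of the problem. Path-following takes $O(\sqrt n)$ iterations per digit [19], and Lee and Sidford [15] reduced this to about $\sqrt m$. Vladu [21] obtains about $n^{1/3}$ for quadratic programs defined by M-matrices. The method of Allamigeon, Dadush, Loho, Natura and Végh [1] competes with shadow-vertex paths, at the price of a polynomial factor in $n$. Jiang, Kyng and Zöcklein [12] need only logarithmically many matrix inversions, but follow each with a long sequence of coordinate steps. Warm-start analyses such as [22] require a numerically small change of data, and parallel algorithms such as [2] require a small number of variables. We know of no earlier polynomial-work method whose parallel time is polynomial in the pivot distance and polylogarithmic in the dimensions. Since linear programming is P-hard [9], some parameter of this kind is presumably needed.

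The difficulty is that only half of the solution is sparse. Few nonbasic variables become positive, and few basic variables acquire positive reduced costs. The other basic variables and reduced costs form a dense vector about which we know almost nothing. We keep componentwise upper bounds on the whole solution, and for every complementary pair we prove that one of its two bounds can be halved. All pairs are treated at once.

Section 2 defines the metric and states the result. Section 3 describes the homotopy and proves the result under a hypothesis about one subroutine. Section 4 reduces that hypothesis to a conic problem with a sparse solution. Section 5 derives quadratic inequalities for this problem from fractional matchings, and Section 6 uses them to justify the hypothesis.

Several ingredients are borrowed. Halving bounds and rescaling is in the spirit of Chubanov [6]. Separating small solutions of two opposing kinds recalls Parys's algorithm for parity games [18]. The weights in Section 4 adapt Clarkson's reweighting [7], with an update function of the kind used by Catoni [5]. Section 5 combines the coherence argument of Donoho and Elad [10], copositivity certificates as in Parrilo [17], and a parallel primal-dual covering scheme in the style of [14]. Section 6 uses matrix multiplicative weights [3]. Kelner, Koehler, Meka and Rohatgi [13] use sparsity to learn a diagonal scaling in a statistical setting.

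We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle X,Y\rangle$ for $\operatorname{tr}XY$. Products and quotients of vectors are componentwise. A vector is *$k$-sparse* if it has at most $k$ nonzero components. The symbol $\tilde O$ hides factors polynomial in $\log n$ and nothing else.

## 2 The pivot metric for linear programming

Consider the dual pair

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge 0\},$$

where $A\in\Re^{m\times n}$ has full row rank and $n\ge2$. We assume that both problems are feasible, and write $\omega^*$ for their optimal value.

The *pivot distance* between bases $B$ and $B'$ is $d(B,B'):=|B\setminus B'|$. By the exchange property, it is the least number of pivots leading from one to the other. It is thus a lower bound on the number of pivots taken by any pivoting method. A basis is *optimal* if its primal and dual basic solutions $x$ and $s$ are both nonnegative.

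Let $\mathcal P$ be the set of indices $j$ such that $x_j>0$ in some optimal solution. There is an optimal pair with $x+s>0$, called *strictly complementary*, and in any such pair $x$ has support $\mathcal P$ [11]. If the primal and dual optimal solutions are both unique, then $\mathcal P$ is the unique optimal basis.

### 2.1 The result

We use exact real arithmetic, with comparisons and square roots. A *matrix operation* is a product, a nonsingularity test, an inversion, or an entrywise operation on matrices of order $O(n)$. A *step* consists of $\tilde O(n)$ independent matrix operations performed side by side. With polynomially many processors, a step takes parallel time $O(\log^2n)$ [8].

**Theorem 2.1** *There are deterministic algorithms with the following properties, starting from any given basis $B$.*

*(a) Suppose the primal and dual optimal solutions are unique. Let $k\ge1$ and $R\geq 2$ be such that $d(B,\mathcal P)\le k$ and the optimal pair satisfies*

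$$1/R\le x_j+s_j\le R\quad\text{for all } j. \tag{2.1}$$

*Then the optimal basis and the exact optimal solutions can be computed in $\tilde O(k^6\log R)$ steps, without knowing $k$ or $R$.*

*(b) Without uniqueness, suppose we are given $k\ge1$ and $R\ge2$ such that $|B\,\triangle\,\mathcal P|\le k$ and some strictly complementary pair satisfies (2.1). Then $\mathcal P$ can be computed in $\tilde O(k^6\log R)$ steps.*

*(c) Without uniqueness, suppose we are given $k\ge1$, $R\ge2$ and $0<\epsilon\le1$ such that some optimal basis $B^*$ has $d(B,B^*)\le k$, and the basic solutions $x,s$ of $B$ and of $B^*$ have all components in $[-R,R]$. Then $\omega^*$ can be computed to within $\epsilon$ in $\tilde O(k^6\log(R/\epsilon))$ steps.*

The gain is in the number of sequential steps. When $m$ is of order $n$, it is a polynomial gain over $\sqrt n$ for $k\le n^{c}$ with any $c<1/12$. The total work is polynomial, but larger than that of the best sequential methods.

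### 2.2 Complementarity form

Let $N$ be the complement of $B$. Put $\bar A:=A_B^{-1}A_N$, $\bar b:=A_B^{-1}b$ and $\bar c:=c_N-\bar A^\top c_B$, and define

$$z:=\begin{pmatrix}x_N\\ s_B\end{pmatrix},\quad w:=\begin{pmatrix}s_N\\ x_B\end{pmatrix},\quad q:=\begin{pmatrix}\bar c\\ \bar b\end{pmatrix},\quad M:=\begin{pmatrix}0&\bar A^\top\\ -\bar A&0\end{pmatrix}.$$

The optimal pairs are then the solutions of

$$w=q+Mz,\qquad z,w\ge0,\qquad z^\top w=0. \tag{2.2}$$

For a strictly complementary pair, $z$ has support $B\,\triangle\,\mathcal P$. For the basic solutions of an optimal basis $B^*$, the support of $z$ lies in $B\,\triangle\,B^*$. In each part of Theorem 2.1, therefore, the relevant solution has a $2k$-sparse $z$, while $w$ may be dense.

Since $M$ is skew-symmetric, every solution $(z^*,w^*)$ of (2.2) has $q^\top z^*=0$. Hence, for any $z$ and $w=q+Mz$,

$$z^\top w^*+w^\top z^*=q^\top z. \tag{2.3}$$

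## 3 A homotopy of upper bounds

From now on $k\le n$ denotes a bound on the number of nonzeros of $z^*$. Call a solution $(z^*,w^*)$ of (2.2) *eligible* if $z^*$ is $k$-sparse, $z^*\le e$ and $w^*\le e$. Put $\delta:=1/(16n)$. Our algorithms rest on one subroutine.

**Hypothesis 3.1** *There is a procedure, the* probe*, that takes a skew-symmetric $M$, a vector $q$, an integer $k$ and an affine function $f$. It uses $\tilde O(k^6)$ matrix operations and then accepts or rejects, subject to the following conditions.*

*(i) If some eligible solution has $0\le f(z^*)\le1$, it accepts.*

*(ii) If it accepts, then for every $k$-sparse $\zeta\in[0,1]^n$ there are $z$ and $w=q+Mz$ with*

$$q^\top z=0,\qquad z\ge-\delta e,\qquad f(z)\ge-\delta,\qquad \zeta^\top w\ge-1/8. \tag{3.1}$$

Thus we do not ask for a nonnegative $w$. We ask only that every sparse test vector be nearly satisfied by some $w$. The hypothesis is proved in Sections 4 to 6.

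**Theorem 3.1** *Given Hypothesis 3.1, suppose $\bar z,\bar w>0$ and $\bar z\bar w=\mu e$. In $\tilde O(k^6)$ steps we can compute $\bar z^+\le \bar z$ and $\bar w^+\le\bar w$, with $\bar z^+\bar w^+=(\mu/2)e$, that have the following property. Every solution of (2.2) with $z^*$ $k$-sparse and $(z^*,w^*)\le(\bar z,\bar w)$ also satisfies $(z^*,w^*)\le(\bar z^+,\bar w^+)$.*

**Proof.** Pass to the variables $z/\bar z$ and $w/\bar w$. This replaces $q$ by $q/\bar w$ and $M$ by $\mu^{-1}\operatorname{Diag}(\bar z)\,M\operatorname{Diag}(\bar z)$, which is again skew-symmetric. The solutions in question become the eligible ones.

For all $i$ side by side, run the probe with $f(z):=z_i-1/2$. If it rejects, every eligible solution has $z_i^*<1/2$ by (i), and we halve $\bar z_i$.

If it accepts, take any eligible solution and apply (ii) with $\zeta=z^*$. By (2.3) and (3.1),

$$(1/2-\delta)\,w_i^*-n\delta\ \le\ z^\top w^*\ =\ -w^\top z^*\ \le\ 1/8 .$$

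Hence $w_i^*\le 3/7$, and we halve $\bar w_i$. □

Rearranged as $(\bar x,\bar s)$, the bounds form the central point for the data $(A\bar x,\bar s)$ and barrier parameter $\mu$. Repeating Theorem 3.1 thus traces a path in the parameter space $\{(b,c,\mu)\}$ of [20]. Each stage covers a Riemannian distance $\sqrt n\ln2$ there, but its cost is set by the pivot distance.

**Proof of Theorem 2.1, given Hypothesis 3.1.** We use the sparsity bound $\min\{2k,n\}$, start from $\bar z=\bar w=Re$, and apply Theorem 3.1 repeatedly.

(b) Stop when $\mu<R^{-2}$, and consider the strictly complementary pair satisfying (2.1). If $z_i^*>0$, then $\bar z_i\ge1/R$. Otherwise $\bar w_i\ge w_i^*\ge1/R$, so that $\bar z_i<1/R$. This identifies $B\,\triangle\,\mathcal P$, and hence $\mathcal P$.

(a) Run (b) side by side for the $O(\log n)$ guesses $k=2,4,8,\dots$. In each run, try $R=2,4,16,\dots$ in turn, squaring the guess each time. Test every output for being an optimal basis, and stop at the first success.

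(c) Stop when $\mu\le\epsilon/2$, and scale as in the proof of Theorem 3.1. The basic solution of $B^*$ is then eligible. Since $\omega^*=c_B^\top\bar b+\bar c^\top x_N^*$, we know an interval of length $2nR^2$ that contains $\omega^*$.

Suppose the current interval has midpoint $\omega$ and length $\Lambda\ge\epsilon$. Run the probe with $f:=(\omega-c^\top x)/\Lambda$, which is affine in $z$. If it rejects, then $\omega^*>\omega$.

If it accepts, apply (ii) with $\zeta$ equal to the scaled $s_B^*$, extended by zeros. In the original variables, the resulting point has $Ax=b$ and

$$c^\top x-\omega^*=x_N^\top s_N^*+x_B^\top s_B^*\ \ge\ -\mu(n\delta+1/8).$$

Thus $\omega^*\le\omega+\delta\Lambda+3\mu/16\le\omega+\Lambda/4$.

In both cases the interval shrinks to at most $3/4$ of its length, so $O(\log(nR/\epsilon))$ probes suffice. □

## 4 Reduction to a sparse conic problem

Let $\nu:=\max\{n+3,\nu_0\}$, where $\nu_0$ is a sufficiently large absolute constant. We work with vectors $v=(a,r)\in\Re^\nu\times\Re^\nu$ and the cone

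$$K:=\{(a,r):a\ge0,\ \|r\|\le a_1\}.$$

It is the product of a second-order cone and an orthant, so it is self-dual and projection onto it is explicit. Call $v$ *thin* if $a$ is nonzero, nonnegative and $k$-sparse, and $\|r\|\le a_1/2$.

**Lemma 4.1** *Let $k\le\nu$ and $V=\ker L$, where $L\neq0$ has full row rank. There is a procedure, using $\tilde O(k^3)$ matrix operations, that either fails or returns $v\in V$ with $a_1=1$ and $\operatorname{dist}(v,K)\le\nu^{-3}$. It does not fail if $V$ contains a thin vector with $a_1=1$ and $a\le e$.*

The lemma is proved in Section 6. We now build the probe from it. The idea is to replace the $n$ inequalities $w\ge0$ by one weighted average and one weighted bound on the second moment.

**Theorem 4.1** *Lemma 4.1 implies Hypothesis 3.1.*

**Proof.** Put $\eta:=1/(500k^{3/2})$ and $H:=\lceil\eta^{-2}\ln n\rceil$. We maintain probability vectors $p,p'\in\Re^n$, initially uniform, and perform $H$ rounds.

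In each round, let $V$ consist of the vectors

$$a=(\tau,\ z,\ \tau f_0+f_1^\top z,\ p^\top w),\qquad r=\big((p+p')/8\big)^{1/2}\,w,$$

padded with zeros. Here $f(z)=f_0+f_1^\top z$, $w=\tau q+Mz$, and $(\tau,z)$ ranges over all vectors with $q^\top z=0$. These relations give independent equations for $V$, once we omit $q^\top z=0$ if $q=0$.

Apply Lemma 4.1 with $k+3$ in place of $k$. If it fails, reject. Otherwise it returns $z$ and $w=q+Mz$ that satisfy the first three conditions of (3.1), together with

$$p^\top w\ge-\nu^{-3}\ge-\eta,\qquad \sum_j(p_j+p'_j)w_j^2\le8(1+2\nu^{-3})^2\le9. \tag{4.1}$$

Multiply $p_j$ by $1-\eta w_j+\eta^2w_j^2$ and $p'_j$ by $1+\eta^2w_j^2$. These factors are positive. Then renormalize both vectors. If all $H$ rounds succeed, accept. The cost is $\tilde O(k^6)$ matrix operations.

An eligible solution with $0\le f(z^*)\le1$ gives, with $\tau=1$, a vector of $V$ with $0\le a\le e$. This $a$ has at most $k+3$ nonzeros. Also $\|r\|\le1/2$, whatever the weights are, because $0\le w^*\le e$. This proves (i).

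For (ii), let $w^t$ be the vector obtained in round $t$, and put

$$\phi(\xi):=\ln(1-\xi+\xi^2),\qquad \psi(\xi):=\ln(1+\xi^2).$$

By (4.1), each normalizing sum is at most $1+10\eta^2$. Each weight starts at $1/n$ and never exceeds $1$. So for every $j$,

$$\sum_t\phi(\eta w_j^t)\le 11\eta^2H,\qquad \sum_t\psi(\eta w_j^t)\le 11\eta^2H. \tag{4.2}$$

Fix $\zeta$ with support $S$, and suppose that $\zeta^\top w^t<-1/8$ in every round. We claim that in every round

$$\sum_{j\in S}\Big[\zeta_j\,\phi(\eta w_j^t)+4\sqrt k\,\psi(\eta w_j^t)\Big]\ \ge\ \eta/8. \tag{4.3}$$

We have $\phi(\xi)\ge-\xi$ for $\xi\ge-1$. This gives (4.3) if $\eta w_j^t\ge-1$ for all $j\in S$.

Otherwise some term is at least $4\sqrt k\ln2>2\sqrt k$. A term can be negative only if its argument $\xi$ lies in $(0,1)$. It is then at least $-\xi+2\sqrt k\,\xi^2\ge-1/(8\sqrt k)$. The sum is therefore at least $2\sqrt k-\sqrt k/8$, and (4.3) holds again.

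Summing (4.3) over $t$ and using (4.2) gives $H\eta/8\le55k^{3/2}\eta^2H$. This contradicts the choice of $\eta$. Hence some round satisfies all of (3.1). □

## 5 Quadratic inequalities from matchings

If a thin vector lies in the kernel of a positive semidefinite matrix, some of its coordinates must be negatively correlated. A fractional matching on all negatively correlated pairs then meets its support, even though we do not know that support.

Call a diagonal matrix of order $2\nu$ *tied* if its last $\nu$ diagonal entries equal its first. We denote the first $\nu$ entries by subscripts. A positive definite tied matrix maps $K$ onto $K$ and preserves thinness. The *leading* indices of a thin vector are those $i$ with $a_i\ge\nu^{-3}\|a\|_\infty$. Put $J:=\lceil\log_2(8k)\rceil$.

**Lemma 5.1** *Given a positive semidefinite $Z\ne0$ of order $2\nu$, we can compute with $\tilde O(1)$ matrix operations a symmetric $C$ and a tied $\Delta$, with $0\preceq\Delta\preceq I$, such that*

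$$v^\top Cv\ge0\quad\text{for all } v\in K, \tag{5.1}$$

$$C^2\preceq4\Delta, \tag{5.2}$$

$$\langle Z,3C+\Delta\rangle\le2\nu^{-3}\operatorname{tr}Z, \tag{5.3}$$

*and, for every thin $v$ with $Zv=0$,*

$$\sum_{i\ \mathrm{leading}}\Delta_i\ \ge\ \frac1{512Jk}. \tag{5.4}$$

**Proof.** For $i\le\nu$ let $\lambda_i:=Z_{ii}$, and let $\lambda_r$ be the trace of the $r$-block of $Z$. For $i,j\le\nu$ with $\lambda_i\lambda_j>0$, put

$$\rho_{ij}:=\max\{0,-Z_{ij}\}/\sqrt{\lambda_i\lambda_j}\ \in[0,1].$$

Indices with $\lambda_i=0$ take no part in the matchings, and their entries in $C^\theta$ and $\Delta^\theta$ below are zero.

*The matchings.* Fix $\theta\in\{2^{-1},\dots,2^{-J}\}$, and call $\{i,j\}$ an edge if $\rho_{ij}\ge\theta$. Start with $\pi_{ij}:=\min\{\lambda_i,\lambda_j\}/\nu$ on edges and $\pi_{ij}:=0$ elsewhere. Write $\pi_i:=\sum_j\pi_{ij}$, and call $i$ *saturated* if $\pi_i\ge\lambda_i/2$.

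Now double $\pi_{ij}$ on every edge with no saturated endpoint, and do this $\lceil\log_2\nu\rceil$ times. The inequalities $\pi_i\le\lambda_i$ are preserved. At the end every edge has a saturated endpoint, since an edge doubled every time has $\pi_{ij}\ge\min\{\lambda_i,\lambda_j\}$.

Define

$$C^\theta_{ij}:=\theta\pi_{ij}/\sqrt{\lambda_i\lambda_j},\qquad \Delta_i^\theta:=\theta^2\pi_i/\lambda_i,$$

and extend $C^\theta$ by zeros to order $2\nu$. Then

$$\langle Z,C^\theta\rangle=-\theta\sum_{i,j}\pi_{ij}\rho_{ij}\le-\sum_i\lambda_i\Delta_i^\theta. \tag{5.5}$$

By the Cauchy–Schwarz inequality, for any $v=(a,r)$,

$$\|C^\theta v\|^2\le\theta^2\sum_i\frac{\pi_i}{\lambda_i}\sum_j\frac{\pi_{ij}a_j^2}{\lambda_j}\le\sum_j\Delta_j^\theta a_j^2. \tag{5.6}$$

Let $C'$ and $\Delta'_i$ be the averages over the $J$ values of $\theta$. They also satisfy (5.5) and (5.6).

If $\rho_{ij}\ge2^{-J}$, choose $\theta$ with $\theta\le\rho_{ij}\le2\theta$. A saturated endpoint of this edge has $\Delta^\theta\ge\rho_{ij}^2/8$. Hence in all cases

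$$\rho_{ij}\le\frac1{8k}+\sqrt{8J}\Big(\sqrt{\Delta'_i}+\sqrt{\Delta'_j}\Big). \tag{5.7}$$

*The second-order block.* Start with $C:=C'$ and the tied matrix $\Delta$ with entries $\Delta'_i$. If $\lambda_r\le2\lambda_1$, then $\langle Z,\Delta\rangle\le3\sum_i\lambda_i\Delta'_i$, so that $\langle Z,3C+\Delta\rangle\le0$.

If $\lambda_r>2\lambda_1$, add to $C$ the matrix $C''$ of the form $a_1^2-\|r\|^2$, and raise $\Delta_1$ to $1$. Since $\lambda_1+\lambda_r\le3(\lambda_r-\lambda_1)=-3\langle Z,C''\rangle$, we again have $\langle Z,3C+\Delta\rangle\le0$.

Finally, raise $\Delta_i$ to $1$ whenever $\lambda_i\le\nu^{-4}\operatorname{tr}Z$. This adds at most $(\nu+2)\nu^{-4}\operatorname{tr}Z$ to $\langle Z,\Delta\rangle$, which proves (5.3).

Property (5.1) holds because $C'$ has nonnegative entries and $a_1^2\ge\|r\|^2$ on $K$. For (5.2), note that $\|C'v\|^2\le v^\top\Delta v$, and that $\|C''v\|^2\le v^\top\Delta v$ whenever $C''$ is used.

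*Meeting the support.* Let $v$ be thin with $Zv=0$, and let $S$ be its set of leading indices. We may assume that $\Delta_i<1$ on $S$, since otherwise (5.4) is clear. Then $\lambda_i>\nu^{-4}\operatorname{tr}Z$ on $S$, and $\lambda_r\le2\lambda_1$ if $1\in S$. Put $\chi_i:=a_i\sqrt{\lambda_i}$ for $i\in S$, so that

$$\|\chi\|\ge\nu^{-2}\|a\|_\infty\sqrt{\operatorname{tr}Z}.$$

Write $\|v\|_Z:=(v^\top Zv)^{1/2}$, and split $v=v'+v''+v'''$ as follows.

- The part $v'$ holds the leading components of $a$.
- The part $v''$ is $(0,r)$ if $1\in S$, and zero otherwise. In the first case $\|v''\|_Z\le\sqrt{\lambda_r}\,\|r\|\le\|\chi\|/\sqrt2$.
- The remainder $v'''$ has norm at most $\sqrt{\nu+1}\,\nu^{-3}\|a\|_\infty$. Hence $\|v'''\|_Z\le\nu^{-1}\sqrt{\nu+1}\,\|\chi\|\le\|\chi\|/20$.

Since $Zv=0$,

$$\|\chi\|^2-\sum_{i,j\in S}\rho_{ij}\chi_i\chi_j\ \le\ \|v'\|_Z^2\ =\ \|v''+v'''\|_Z^2\ \le\ \tfrac58\|\chi\|^2 .$$

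On the other hand, (5.7), $\Delta'_i\le\Delta_i$ and $\|\chi\|_1\le\sqrt k\|\chi\|$ give

$$\sum_{i,j\in S}\rho_{ij}\chi_i\chi_j\le\Big[\tfrac18+2\Big(8Jk\sum_{i\in S}\Delta_i\Big)^{1/2}\Big]\|\chi\|^2 .$$

The bracket is therefore at least $3/8$, which is (5.4). □

## 6 Justification of the hypothesis

It remains to prove Lemma 4.1. We enlarge a diagonal scaling in

$$\Phi:=\lceil16000\,kJ\ln\nu\rceil$$

phases, and then pass back through the phases to assemble a solution. Put $\beta:=600k$. The first lemma describes one phase.

**Lemma 6.1** *Let $P\ne0$ be the orthogonal projector onto the complement of a subspace $\tilde V$. With $\tilde O(k\Phi)$ matrix operations we can compute a tied $\Gamma$, with $0\preceq\Gamma\preceq I$, such that*

$$\sigma^\top\Gamma\sigma\le\Phi^{-1}\|\sigma\|^2+\beta\operatorname{dist}(\sigma,K)^2\quad\text{for all }\sigma\in\tilde V^\perp, \tag{6.1}$$

$$\sum_{i\ \mathrm{leading}}\Gamma_i\ge\frac1{512J}\quad\text{for every thin } v\in\tilde V. \tag{6.2}$$

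**Proof.** Let $T:=\lceil676k\Phi\ln\nu\rceil$. Since $k\le\nu$ and $\nu\ge\nu_0$, we have $T\le\nu^3$. Let $\kappa$ be the least power of $2$ that is at least $\nu^9$.

Start with $\Sigma^0:=0$. For $t=0,\dots,T-1$, compute

$$Z^t:=P\,(I+\Sigma^t/\kappa)^\kappa$$

by repeated squaring. Apply Lemma 5.1 to $Z^t$, obtaining $C^t$ and $\Delta^t$, and set

$$G^t:=(6C^t+\Delta^t)/169,\qquad \Sigma^{t+1}:=\Sigma^t+PG^tP .$$

By (5.2), $\|G^tv\|\le\frac{13}{169}(v^\top\Delta^tv)^{1/2}$ for all $v$. Hence $(G^t)^2\preceq\Delta^t/169$ and $\|G^t\|\le1/13$. In particular $\|\Sigma^t\|\le\nu^3$, so each $Z^t$ is nonzero and positive semidefinite.

Define $\Gamma_i:=T^{-1}\sum_t\min\{1,k\Delta_i^t\}$. Every $Z^t$ annihilates $\tilde V$, so (5.4) gives (6.2).

For (6.1), let $E^t:=P\exp(\Sigma^t)$. For $|\xi|\le\kappa/2$ we have

$$(1-\xi^2/\kappa)\exp\xi\le(1+\xi/\kappa)^\kappa\le\exp\xi,$$

and so $0\preceq E^t-Z^t\preceq\nu^{-3}E^t$.

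The Golden–Thompson inequality [4] states that $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp X\exp Y)$ for symmetric $X$ and $Y$. We apply it on $\tilde V^\perp$, together with $\exp\xi\le1+\xi+\xi^2$ for $|\xi|\le1$ and $(PGP)^2\preceq PG^2P$. Using (5.3) in the last inequality, we obtain

$$\begin{aligned}
\operatorname{tr}E^{t+1}-\operatorname{tr}E^t&\le\langle E^t,G^t+(G^t)^2\rangle\\
&\le\tfrac2{169}\langle Z^t,3C^t+\Delta^t\rangle+\tfrac12\nu^{-3}\operatorname{tr}E^t\ \le\ \nu^{-3}\operatorname{tr}E^t .
\end{aligned}$$

Thus $\operatorname{tr}E^T\le6\nu\le\nu^2$. It follows that, for $\sigma\in\tilde V^\perp$,

$$\sum_t\sigma^\top(6C^t+\Delta^t)\sigma\le338\,(\ln\nu)\,\|\sigma\|^2. \tag{6.3}$$

Let $\sigma-\ell$ be the point of $K$ nearest to $\sigma$. By (5.1) and (5.2), omitting the superscript $t$,

$$\sigma^\top C\sigma\ \ge\ 2\ell^\top C\sigma-\ell^\top C\ell\ \ge\ -4\|\ell\|(\sigma^\top\Delta\sigma)^{1/2}-2\|\ell\|^2 .$$

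Hence $6\sigma^\top C\sigma\ge-\frac12\sigma^\top\Delta\sigma-300\|\ell\|^2$. Substituting in (6.3) gives

$$\sum_t\sigma^\top\Delta^t\sigma\le676\,(\ln\nu)\,\|\sigma\|^2+600\,T\|\ell\|^2 .$$

Multiplying by $k/T$ proves (6.1). □

The next lemma turns the dual inequality (6.1) into a primal construction.

**Lemma 6.2** *Suppose (6.1) holds, and let $\Theta:=(I+\Gamma)^{1/2}$. Given any vector $g$, we can compute with $\tilde O(k)$ matrix operations a vector $h\in K$ such that*

$$\|P(\Theta g+h)\|\le(1+1/\Phi)\|g\| .$$

**Proof.** Put $\alpha:=1+1/\Phi$, and let $h^*$ minimize

$$F(h):=\|P(\Theta g+h)\|^2/\alpha+\|h\|^2/\beta$$

over $K$. Let $\sigma:=P(\Theta g+h^*)/\alpha$. Since $K$ is self-dual, the optimality conditions say that $\sigma+h^*/\beta$ lies in $K$ and is orthogonal to $h^*$.

The first condition gives $\operatorname{dist}(\sigma,K)\le\|h^*\|/\beta$. So by (6.1),

$$\|\Theta\sigma\|^2\le\alpha\|\sigma\|^2+\|h^*\|^2/\beta=F(h^*).$$

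The second condition gives

$$F(h^*)=\sigma^\top(\Theta g+h^*)-\sigma^\top h^*=\sigma^\top\Theta g\le\|g\|\,F(h^*)^{1/2}.$$

Thus $F(h^*)\le\|g\|^2$. In particular,

$$\|P(\Theta g+h^*)\|\le\big(1+1/(2\Phi)\big)\|g\|,\qquad \|h^*\|\le\sqrt\beta\,\|g\| .$$

The Hessian of $F$ lies between $(2/\beta)I$ and $4I$. Projected gradient descent with step length $1/4$ therefore contracts the distance to $h^*$ by a factor $1-1/(2\beta)$. Starting from $0$, after $O(\beta\log(\beta\Phi))$ iterations we have $h\in K$ with $\|h-h^*\|\le\|g\|/(2\Phi)$. This $h$ has the required property. □

**Proof of Lemma 4.1.** Let $U^0:=I$. In phase $t=0,\dots,\Phi-1$, compute the projector

$$P^t:=U^tL^\top\big(L(U^t)^2L^\top\big)^{-1}LU^t$$

onto the complement of $(U^t)^{-1}V$. Obtain $\Gamma^t$ from Lemma 6.1, and put $\Theta^t:=(I+\Gamma^t)^{1/2}$ and $U^{t+1}:=U^t\Theta^t$. If $U_1^\Phi<\nu^4$ at the end, report failure.

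Otherwise let $g^\Phi$ be the first unit vector. For $t=\Phi-1,\dots,0$, apply Lemma 6.2 to $g^{t+1}$, obtaining $h^t\in K$, and put $g^t:=P^t(\Theta^tg^{t+1}+h^t)$. Then $\|g^0\|\le(1+1/\Phi)^\Phi\le3$, and

$$U^{t+1}g^{t+1}+U^th^t-U^tg^t=U^t(I-P^t)(\Theta^tg^{t+1}+h^t)\in V .$$

Summing over $t$ shows that

$$v:=U^\Phi g^\Phi+\sum_tU^th^t-g^0\ \in V .$$

All terms but the last lie in $K$. Hence $\operatorname{dist}(v,K)\le3$, and the first component of $v$ is at least $\nu^4-3\ge3\nu^3$. Dividing $v$ by that component gives the required output. The total cost is $\tilde O(k\Phi^2)=\tilde O(k^3)$ matrix operations.

Finally, suppose that $V$ contains a thin vector $v^*=(a^*,r^*)$ with $a_1^*=1$ and $a^*\le e$, and that the procedure fails. Then $U_1^t<\nu^4$ in every phase.

If $i$ is leading for the thin vector $(U^t)^{-1}v^*$, then $a_i^*/U_i^t\ge\nu^{-3}/U_1^t$. Thus $a_i^*>0$ and $U_i^t\le\nu^7$. The scalings never decrease, and $(U_i^t)^2$ at most doubles in one phase. So the sum of $\ln(1+\Gamma_i^t)$ over the phases in which $i$ is leading is at most $\ln(2\nu^{14})\le15\ln\nu$. Over the support of $a^*$, these sums total at most $15k\ln\nu$.

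By (6.2) and $\ln(1+\Gamma_i^t)\ge\Gamma_i^t/2$, however, each phase contributes at least $1/(1024J)$ to this total. Since $\Phi/(1024J)>15k\ln\nu$, we have a contradiction. □

Together with Theorem 4.1, this gives our final statement.

**Theorem 6.1** *Hypothesis 3.1 holds, and with it Theorem 2.1.* □

We close with what remains open. We have no reason to think that the exponent 6 is best possible, and we have not analyzed rounding errors. In the degenerate setting of Theorem 2.1(c), we obtain the optimal value but not an optimal solution, because the probe enforces $w\ge0$ only against sparse test vectors.
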